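# Asymptotic Network Independence under Growing Delays and Message Losses: A Sharp Threshold for Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed network of $n$ nodes minimizes a sum of smooth, strongly convex functions with condition number $\kappa>1$, using gradients corrupted by bounded additive noise. Spiridonoff, Olshevsky and Paschalidis showed that bounded delays and message losses leave the leading term of the error unchanged. We let them grow, so that information produced at time $t$ is only guaranteed to reach all nodes by time $rt+O(1)$. We show that network independence has a sharp threshold at $r_*=(1-1/\sqrt\kappa)^{-2}$. If $r<r_*$, the centralized error bound is attained up to a constant factor. If $r>r_*$, every strongly connected graph has a loss pattern under which every algorithm loses the whole speed-up: on some fixed function shared by all nodes, in dimension $O(\log n)$, its error is infinitely often at least a constant times the bound for a single node. The constants depend only on $\kappa$ and $r$, and the order of the dimension is optimal.

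## 1. Introduction

A main reason to run a stochastic gradient method on many processors is that their noise averages out. Consider the problem

$$\min_{z\in\mathbb R^d}F(z):=\sum_{i=1}^n f_i(z),$$

where $f_i$ is $\mu_i$-strongly convex with $L_i$-Lipschitz gradient, and node $i$ samples $\nabla f_i$ with variance at most $\sigma_i^2$. Write $\mu=\sum_i\mu_i$, $L=\sum_iL_i$, $\sigma^2=\sum_i\sigma_i^2$ and $\kappa=L/\mu$.

Spiridonoff et al. (2020) analyzed a robust version of gradient-push. When the nodes sample at every step, their main theorem gives

$$\mathbb E\|z_i(k)-z^*\|^2\le\frac{\sigma^2}{\mu^2k}+O(k^{-1.5})\tag{1}$$

on any strongly connected graph, provided that delays and runs of lost messages are bounded. The graph does not appear in the leading term. For identical nodes, that term is $n$ times smaller than the bound for one node working alone.

Section 3.2 of their paper asks how far the bounds on delays and losses are needed. Their conclusion asks when dependence on the network is a fundamental limitation. We address both questions by finding how fast delays and losses may grow before no algorithm can satisfy (1), even up to a constant factor.

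### 1.1 Literature review

Several positive results allow communication to deteriorate over time. Olshevsky et al. (2018) treat push-sum with slowly growing intercommunication intervals. Zhou et al. (2021) prove convergence of asynchronous stochastic gradient descent under polynomially growing delays. Wu et al. (2022) give rates for two methods with noiseless gradients under delays that grow up to linearly. Under Hessian regularity, Li et al. (2021) prove asymptotic normality of Local SGD with intervals of length $o(\sqrt t)$. For identical, twice differentiable functions, one final averaging step suffices asymptotically (Spiridonoff et al., 2021).

Failures of network independence are known for particular methods. Olshevsky (2022) exhibits one for a distributed subgradient method, and Wang et al. (2026) for stochastic push-pull on time-varying graphs.

The communication lower bounds of Arjevani and Shamir (2015) and Scaman et al. (2017) cover broad classes of methods. They give different functions to different nodes, in a dimension that grows with the number of rounds. Woodworth et al. (2018) prove lower bounds for general patterns of dependence between queries, and we use their way of modeling algorithms.

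The closest work is by Woodworth et al. (2021). For identical smooth convex functions and intermittent communication, they show that the better of accelerated minibatch SGD and single-machine accelerated SGD is optimal up to a factor $\log^2n$. The alternative between these two methods is their insight. Their oracle hides a gradient coordinate at random, so its noise depends on the query point, which the model behind (1) excludes. Their function and its dimension depend on the horizon. Finally, the number of rounds enters their bound multiplied by $\log n$, so it does not locate a threshold independent of $n$.

The number $1-1/\sqrt\kappa$ comes from noiseless centralized optimization. It is the contraction factor of the triple momentum method (Van Scoy et al., 2018), and Drori and Taylor (2022) proved it optimal. Our upper bound is a noisy version of the momentum analyses of Cyrus et al. (2018) and Taylor and Drori (2023). Our lower bound starts from a chain of the kind used by Drori and Taylor. The norm terms that we add to it have a purpose similar to the wall function of Bubeck et al. (2019).

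### 1.2 Our Contribution

Say that communication has *lag ratio* $r$ if information from time $t$ can reach all nodes by time $rt+O(1)$. The assumptions behind (1) give $r=1$. Define

$$\rho_*:=1-\frac1{\sqrt\kappa},\qquad r_*:=\rho_*^{-2},\qquad \mathcal L:=\limsup_{k\to\infty}\frac{\mu^2k}{\sigma^2}\,\mathbb E\|z_i(k)-z^*\|^2 .$$

Thus $\mathcal L$ is the factor lost relative to (1). We prove the following, with constants depending only on $\kappa$ and $r$.

- If $r<r_*$, then $\mathcal L\le C$ is attainable on every network (Theorem 1).
- If $r>r_*$ and $d\ge C$, every strongly connected graph has a loss pattern with lag ratio $r$ under which every algorithm has
$$\mathcal L\ge c\min\{n,e^{cd}\}\tag{2}$$
on some instance with identical functions (Corollary 4).
- For identical functions and every $r$, the value $\mathcal L\le\min\{n,e^{Cd}\}$ is attainable (Section 2.2). So (2) is sharp apart from its constants.

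For large $\kappa$, the threshold corresponds to outages lasting about $2/\sqrt\kappa$ times the elapsed time. Slightly shorter outages leave a speed-up proportional to $n$. Slightly longer ones leave a bounded speed-up once $d\ge C\log(2n)$, although the rate $1/k$ survives.

The lower bound is in the same regime as (1). The function, the dimension and the bounded i.i.d. noise are fixed, and then $k\to\infty$. It allows messages of any size and arbitrary local computation. The main difficulty is that a node makes far more than $d$ adaptive queries during an outage, so the usual argument of hiding directions in a huge space is unavailable.

Four caveats apply.

1. Our results concern the scaling in $n$ and $d$. We do not optimize the constants, and we do not claim $C=1$.
2. The case $r=r_*$ remains open.
3. The hard function depends on the algorithm. It has a Lipschitz gradient, as in (1), but no further regularity is imposed.
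4. Our algorithms forward one labeled vector per node in each round, so their messages are larger than those of gradient-push.

### 1.3 Organization of this paper

Section 1.4 sets up the model. Section 2 gives the upper bounds. Section 3 states and proves the lower bound and derives two further consequences. Section 4 concludes. Two technical proofs are in the appendices.

### 1.4 Notations and definitions

Time is divided into slots $t=1,2,\dots$. In each slot, each node $i$ makes a *query* at a point $x$ and receives $\nabla f_i(x)+\varepsilon$. It then sends messages to its out-neighbors.

**Assumption 1.** Each $f_i$ is $\mu_i$-strongly convex with $L_i$-Lipschitz gradient, and $\kappa>1$. The noise vectors are independent. Those of node $i$ have a fixed law with bounded support, mean zero and $\mathbb E\|\varepsilon\|^2\le\sigma_i^2$, where $\sigma_i>0$.

A *schedule*, fixed in advance, specifies which messages are lost and in which later slot each of the others becomes available. A query is a *predecessor* of another if its answer can reach it through messages and local memory. The schedule has *lag ratio* $r\ge1$ if, for some $D\ge1$, everything known to a node at the end of slot $t$ can reach all nodes by the start of slot $\lceil rt+D\rceil$.

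An *algorithm* chooses each query point as a measurable function of a shared random seed and the answers to its predecessors. It may know the schedule and all parameters. In upper bounds, $z_i(k)$ uses only the information at node $i$. In lower bounds, the algorithm may also know the noise law, and its estimate $\hat z(k)$ may use all answers obtained anywhere up to slot $k$.

The nodes are *identical* if they share one function $f$, one noise law, and parameters $\mu_0$, $L_0=\kappa\mu_0$ and $\sigma_0$. In that case $\sigma^2/\mu^2=\sigma_0^2/(n\mu_0^2)$.

Norms are Euclidean, and $\Lambda:=\kappa-1$. The positive constants $c,C$ may change from line to line.

## 2. Optimization with growing delays and link failures

Both algorithms in this section work in rounds. Fix $r'>r$, and put

$$S_1=1,\qquad b_j=\lceil(r'/r-1)S_j\rceil,\qquad S_{j+1}=\lceil r'S_j+D\rceil .$$

In round $j$, every node samples during the $b_j$ slots starting at $S_j$, and then floods its results. The last sample is taken by slot $(r'/r)S_j$, so all results are known everywhere at slot $S_{j+1}$. The nodes compute a common estimate $z^j$ and keep it until slot $S_{j+2}$. We have $b_{j+1}/b_j\to r'$ and

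$$\limsup_k k\,\mathbb E\|z_i(k)-z^*\|^2\le\frac{r'^2}{r'/r-1}\limsup_j b_j\,\mathbb E\|z^j-z^*\|^2 .\tag{3}$$

If nodes may sleep but wake at least once every $L_u$ slots, the batches shrink by a factor of at most $L_u$ asymptotically. The bounds below are then multiplied by $L_u$.

### 2.1 Below the threshold

**Theorem 1.** *Suppose Assumption 1 holds and the schedule has lag ratio $r<r_*$. Then Algorithm 1 attains $\mathcal L\le C$ at every node, where $C$ depends only on $\kappa$ and $r$.*

Since $r<r_*$, we can choose $\rho$ and $r'$ with $\rho_*<\rho<\sqrt{1-1/\kappa}$ and $r<r'<\rho^{-2}$. Set $\beta=\kappa\rho^2/\Lambda\in(0,1)$.

> **Algorithm 1: Momentum with growing rounds**
>
> 1. Set $y^1=z^0=0$. In each round $j=1,2,\dots$, perform steps 2 to 4.
> 2. Each node averages $b_j$ noisy gradients at $y^j$ and floods the average. Let $G^j$ be the sum of the $n$ averages.
> 3. $z^j\leftarrow\rho z^{j-1}+(1-\rho)(y^j-G^j/\mu)$.
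> 4. $y^{j+1}\leftarrow\beta(y^j-G^j/L)+(1-\beta)z^j$.

**Proof of Theorem 1.** Rescale and translate so that $\mu=1$ and $z^*=0$. The function $\phi(y)=F(y)-F(0)-\|y\|^2/2$ is convex with $\Lambda$-Lipschitz gradient. Define

$$p(y)=y-\frac{\nabla\phi(y)}\Lambda,\qquad\psi(y)=\phi(y)-\frac{\|\nabla\phi(y)\|^2}{2\Lambda}.$$

By Nesterov (2004, Theorem 2.1.5),

$$\phi(y')\ge\phi(y)+\langle\nabla\phi(y),y'-y\rangle+\frac{\|\nabla\phi(y)-\nabla\phi(y')\|^2}{2\Lambda}.$$

This rearranges to

$$\psi(y)-\psi(y')\le\langle\nabla\phi(y),p(y)-p(y')\rangle .\tag{4}$$

Taking $y=0$ shows that $\psi\ge0$.

Let $v^j=\nabla\phi(y^j)$ and $e^j=G^j-\nabla F(y^j)$. Given the past, $e^j$ has mean zero and second moment at most $\sigma^2/b_j$. For $j\ge2$, the updates read

$$z^j=\rho z^{j-1}-(1-\rho)(v^j+e^j),\qquad p(y^j)-\rho^2p(y^{j-1})=(1-\beta)z^{j-1}-\frac{v^j+\rho^2e^{j-1}}{\Lambda}.$$

Apply (4) to $(y^j,y^{j-1})$ with weight $\rho^2$, and to $(y^j,0)$ with weight $1-\rho^2$. This gives

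$$\psi(y^j)-\rho^2\psi(y^{j-1})\le(1-\beta)\langle v^j,z^{j-1}\rangle-\frac{\|v^j\|^2+\rho^2\langle v^j,e^{j-1}\rangle}{\Lambda}.$$

Put $A=2\rho(1-\rho)/(1-\beta)$ and $V_j=\mathbb E[\|z^j\|^2+A\psi(y^j)]$. The terms in $\langle v^j,z^{j-1}\rangle$ cancel, leaving

$$V_j\le\rho^2V_{j-1}+\frac{(1-\rho)^2\sigma^2}{b_j}-\mathbb E\Big[B\|v^j\|^2+\frac{A\rho^2}\Lambda\langle v^j,e^{j-1}\rangle\Big],$$

where

$$B=\frac A\Lambda-(1-\rho)^2=\frac{(1-\rho^2)\big(1-\kappa(1-\rho)^2\big)}{\Lambda-\kappa\rho^2}>0 .$$

Completing the square yields $V_j\le\rho^2V_{j-1}+C\sigma^2/b_{j-1}$. Hence $\limsup_j b_jV_j\le Cr'\sigma^2/(1-r'\rho^2)$, and (3) finishes the proof. ∎

### 2.2 Arbitrary lag ratios

Identical nodes can always ignore the network. By (1) for a single node, this gives $\mathcal L\le n$. In low dimension one can do better by searching a grid in each round.

**Proposition 2.** *Suppose Assumption 1 holds and the schedule has any finite lag ratio $r$. Then $\mathcal L\le e^{Cd}$ is attainable at every node, where $C$ depends only on $\kappa$ and $r$.*

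The proof is in Appendix B. In particular, losing a factor proportional to $n$ requires $d=\Omega(\log n)$.

## 3. Loss of network independence

Our main result says that the speed-up is limited by the number of nodes that can pool their samples while time grows by a factor above $r_*$.

**Theorem 3.** *Let $\kappa>1$ and $r>r_*$. There are $c,C>0$, depending only on $\kappa$ and $r$, with the following property. Suppose that:*

1. *time is divided into epochs $(T_{j-1},T_j]$ with $T_{j+1}/T_j\to r$;*
2. *for some $N\in[1,n]$ and all large $j$, each query in epoch $j$ has at most $NT_j$ predecessors in that epoch;*
3. *$d\ge C\log(2n/N)$.*

*Then, for all $\mu_0,\sigma_0>0$ and every algorithm, there is an instance with identical nodes satisfying Assumption 1 on which*

$$\limsup_{k\to\infty}k\,\mathbb E\|\hat z(k)-z^*\|^2\ge\frac{c\,\sigma_0^2}{N\mu_0^2}=c\,\frac nN\,\frac{\sigma^2}{\mu^2}.$$

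**Corollary 4.** *Let $\kappa>1$, $r>r_*$ and $d\ge C(\kappa,r)$. Every strongly connected graph has a schedule with lag ratio $r$, with losses but no delays, under which every algorithm satisfies (2) on some instance with identical nodes.*

**Proof.** Let $T_j=\lceil r^j\rceil$. Deliver the messages sent in slots $T_j,\dots,T_j+n-1$, for every $j$, and drop all others. Each such window allows a complete flood, so the lag ratio is $r$.

For large $j$, a query in epoch $j$ has at most $T_j-T_{j-1}$ predecessors in that epoch at its own node, and at most $n^2$ elsewhere. So condition 2 holds for every $N\ge1$. Apply Theorem 3 with $N=\max\{1,2ne^{-d/C}\}$. ∎

We prove Theorem 3 in three steps. We first build a function that reveals its minimizer one direction at a time. We then show that each epoch uncovers at most one direction. Finally, we combine infinitely many such functions into one. By rescaling the function and the variable, we take $\mu_0=\sigma_0=1$.

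### 3.1 A chain of hidden directions

For a convex function $h:\mathbb R^d\to\mathbb R$, its Moreau envelope is

$$\phi(x)=\min_y\Big\{h(y)+\frac\Lambda2\|x-y\|^2\Big\}.$$

We call the minimizer $y$ the *proximal point* of $x$. The envelope is convex, and its gradient $\nabla\phi(x)=\Lambda(x-y)\in\partial h(y)$ is $\Lambda$-Lipschitz. So $\|x\|^2/2+\phi(x)$ is $1$-strongly convex with $\kappa$-Lipschitz gradient.

**Lemma 5.** *Let $h\ge h'$ be convex functions with envelopes $\phi,\phi'$, and let $y'$ be the proximal point of $x$ for $h'$. Then*

$$\|\nabla\phi(x)-\nabla\phi'(x)\|^2\le\Lambda\,\big(h(y')-h'(y')\big).$$

**Proof.** Let $y$ be the proximal point for $h$. Both objectives are $\Lambda$-strongly convex. Evaluating each at the minimizer of the other and adding gives

$$\Lambda\|y-y'\|^2\le(h-h')(y')-(h-h')(y)\le(h-h')(y').$$

Multiply by $\Lambda$. ∎

Fix $0<\rho<\rho_*$, and define

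$$\eta=\frac{\rho_*^2-\rho^2}4,\qquad\delta=\frac{\eta\Lambda}{3\kappa^2},\qquad M=\frac{\kappa^{3/2}}\Lambda,\qquad\gamma=\frac{\kappa-\sqrt\kappa}\Lambda+\eta .$$

Note that $M\ge1$ and $\sqrt\kappa\,\delta\le\eta\le1/4$.

Take amplitudes $a_l=a_1\rho^{l-1}>0$ for $1\le l\le m$, and put $a_{m+1}=0$. Since $1-\rho\ge1/\sqrt\kappa$,

$$\sum_{s\ge l}a_s\le\sqrt\kappa\,a_l .\tag{5}$$

Let $u_1,\dots,u_m\in\mathbb R^d$ be orthonormal. In this subsection and the next, $y_l$ denotes $\langle u_l,y\rangle$, and likewise for $x_l$. Let $Q_l$ be the projection onto the orthogonal complement of $u_1,\dots,u_{l-1}$. For $1\le l\le m+1$, define the convex function

$$h_l(y)=-\sum_{s<l}\big(a_sy_s+\gamma a_s^2\big)+a_l\Big(\eta\|Q_ly\|+\max\big\{-\sqrt\kappa\,y_l,\ \sqrt\kappa\,\delta\|Q_ly\|-Ma_l\big\}\Big),\tag{6}$$

where the last term is absent for $l=m+1$. Also let

$$h_0(y)=\sqrt\kappa\,a_1\big(6\|y\|-7Ma_1\big).$$

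Let $\phi$ be the envelope of $h=\max_{0\le l\le m+1}h_l$. Our hard function is

$$f(x)=\tfrac12\|x\|^2+\phi(x).\tag{7}$$

The two norm terms in (6) block two strategies. The first stops a node from advancing along the chain by magnifying a weak estimate of $u_l$. The second stops it from measuring $u_l$ accurately by querying far away, where $h_l$ ties with a much steeper piece.

**Lemma 6.** *Let $z^*=\sum_{l\le m}a_lu_l$. Then:*

*(a) $\nabla f(x)=x-z^*$ in a neighborhood of $z^*$. In particular, $z^*$ minimizes $f$.*

*(b) Every $h_l$ is $6\sqrt\kappa\,a_1$-Lipschitz, so $\|\nabla\phi\|\le6\sqrt\kappa\,a_1$ everywhere.*

*(c) If $\|x\|\ge9Ma_1$, then $\nabla\phi(x)=6\sqrt\kappa\,a_1\,x/\|x\|$.*

**Proof.** Put $y^*=(\kappa/\Lambda)z^*$. Then $\sqrt\kappa\,y_l^*=Ma_l$, and $\|Q_ly^*\|\le Ma_l$ by (5). Define

$$w_l=-\Big(\frac\kappa\Lambda+\gamma\Big)\sum_{s<l}a_s^2-Ma_l^2 .$$

We have

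$$h_0(y^*)\le w_1,\qquad h_l(y^*)\le w_l+2\eta Ma_l^2\quad(1\le l\le m),\qquad h_{m+1}(y^*)=w_{m+1}.$$

Since $\kappa/\Lambda+\gamma=M(1-\rho_*^2)+\eta$,

$$w_{l+1}-w_l\ge\big(M(\rho_*^2-\rho^2)-\eta\big)a_l^2\ge3\eta Ma_l^2 .$$

So $h_{m+1}$ is strictly the largest piece at $y^*$, and $h$ is affine with gradient $-z^*$ near $y^*$. For $x$ near $z^*$, the proximal point is therefore $x+z^*/\Lambda$. This proves (a).

For $l\ge1$, (5) shows that $h_l$ is $3\sqrt\kappa\,a_1$-Lipschitz, and (b) follows.

For $l\ge1$ we also have $h_l(0)\le0$. Hence $h_0$ is strictly the largest piece when $\|y\|\ge3Ma_1$. By (b), the proximal point satisfies $\|x-y\|\le6\sqrt\kappa\,a_1/\Lambda\le6Ma_1$. If $\|x\|\ge9Ma_1$, it follows that $\Lambda(x-y)=6\sqrt\kappa\,a_1y/\|y\|$. Then $x$ is a positive multiple of $y$, which proves (c). ∎

For $1\le j\le m$ we use two truncations of $h$:

- $H_j=\max_{0\le l\le j}h_l$ depends only on $u_1,\dots,u_j$.
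- $\bar H_j$ is obtained from $H_j$ by deleting the entry $-\sqrt\kappa\,y_j$ from the maximum in $h_j$. It depends only on $u_1,\dots,u_{j-1}$.

Clearly $\bar H_j\le H_j\le h$. Let $\phi_j$ and $\bar\phi_j$ be their envelopes. These also satisfy the gradient bound in Lemma 6(b).

Call a point $x$ *$j$-blind* if

$$|x_l|\le\delta\|Q_jx\|\qquad\text{for all }j\le l\le m .$$

The next lemma says that the gradient at such a point, however distant, does not depend on the directions after $u_j$ and depends only weakly on $u_j$.

**Lemma 7.** *If $x$ is $j$-blind, then*

$$\nabla\phi(x)=\nabla\phi_j(x)\qquad\text{and}\qquad\|\nabla\phi_j(x)-\nabla\bar\phi_j(x)\|^2\le\kappa^{3/2}a_j^2 .$$

**Proof.** Let $y$ be the proximal point of $x$ for $H_j$. We claim that

$$Q_jy=\omega Q_jx+\zeta u_j\quad\text{for some }\omega\in[0,1],\ \zeta\in[0,\sqrt\kappa\,a_j/\Lambda].\tag{8}$$

If $Q_jy=0$, take $\omega=\zeta=0$. Otherwise $H_j$ is a maximum of finitely many convex functions that are differentiable at $y$. By (6), each of their gradients $g$ satisfies

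$$Q_jg=\alpha Q_jy-\tau\sqrt\kappa\,a_ju_j\quad\text{for some }\alpha\ge0,\ \tau\in[0,1].$$

The same then holds for their convex combination $\Lambda(x-y)$. Solving for $Q_jy$ gives (8).

Put $W=\|Q_jy\|+\sqrt\kappa\,a_j/\Lambda$. By (8), $\omega\|Q_jx\|\le W$. Since $x$ is $j$-blind,

$$y_j\le\delta W+\frac{\sqrt\kappa\,a_j}\Lambda,\qquad|y_s|\le\delta W\quad(s>j).$$

Let $l>j$. Bound $h_j$ from below by the first entry of its maximum, and use $\|Q_ly\|\le\|Q_jy\|$ and (5). We get

$$\begin{aligned}
h_l(y)-h_j(y)&\le(\sqrt\kappa-1)a_jy_j+\sum_{j<s<l}a_s|y_s|+\sqrt\kappa\,\delta a_lW-\gamma a_j^2-\eta(a_j-a_l)\|Q_jy\|\\
&\le3\sqrt\kappa\,\delta a_jW-\eta a_j^2-\frac{\eta}{\sqrt\kappa}a_j\|Q_jy\|\\
&=\Big(3\sqrt\kappa\,\delta-\frac\eta{\sqrt\kappa}\Big)a_j\|Q_jy\|+\Big(\frac{3\kappa\delta}\Lambda-\eta\Big)a_j^2\ \le\ 0 .
\end{aligned}$$

So $h(y)=H_j(y)$, and Lemma 5 gives the first assertion.

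Now let $\bar y$ be the proximal point of $x$ for $\bar H_j$. The argument for (8) applies with $\zeta=0$, so $|\bar y_j|\le\delta\|Q_j\bar y\|$. At $\bar y$, the deleted entry therefore exceeds the retained one by at most $Ma_j$. Hence $H_j(\bar y)-\bar H_j(\bar y)\le Ma_j^2$. Lemma 5 gives the second assertion, since $\Lambda M=\kappa^{3/2}$. ∎

### 3.2 A lower bound at a given horizon

From now on, the noise has independent coordinates with density

$$\sqrt d\,\cos^2\!\big(\pi\sqrt d\,t/2\big),\qquad|t|\le1/\sqrt d .\tag{9}$$

It has mean zero and norm at most $1$. We need two standard change-of-measure estimates, adapted to this bounded law. They are proved in Appendix A.

**Lemma 8.** *Consider observations $g_1,\dots,g_T$, together with initial data that have the same law under $\mathbb P$ and $\mathbb P'$. Suppose $g_t=\xi_t+\varepsilon_t$ under $\mathbb P$ and $g_t=\xi'_t+\varepsilon_t$ under $\mathbb P'$. Here $\xi_t,\xi'_t$ are functions of the initial data and the earlier observations, and $\varepsilon_t$ is fresh noise with law (9).*

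*(a) If $\sum_t\|\xi_t-\xi'_t\|^2\le s$ on an event $E$, then $|\mathbb P(E)-\mathbb P'(E)|\le\sqrt{3ds}$.*

*(b) If $\|\xi_t-\xi'_t\|\le\Delta$ always, then every event $E$ satisfies*

$$\mathbb P(E)\le e^{14dT\Delta^2}\sqrt{\mathbb P'(E)}+C_dT\Delta^3,$$

*where $C_d$ depends only on $d$.*

**Proposition 9.** *Let $0<\rho<\rho_*$. There are $c,C>0$, depending only on $\kappa$ and $\rho$, such that the following holds. Fix $m\ge2$, $\Gamma\ge1$ and $d\ge C(m+\log\Gamma)$, and let $K$ be large enough in terms of these parameters. Suppose that $nk\le\Gamma K$. Suppose also that slots $1,\dots,k$ are divided into consecutive stages $1,\dots,m-1$, and that each query in stage $j$ has at most $K\rho^{2(m-j)}$ predecessors in that stage.*

*Then for every algorithm there is a function (7), with $a_1\le\rho^{-m}K^{-1/2}$, on which identical nodes with noise (9) have*

$$\mathbb P\big(\|\hat z(k)-z^*\|^2\ge c/K\big)\ge\tfrac12 .$$

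**Proof.** Set $\epsilon=\delta^2/(224\kappa^{3/2})$ and $a_m^2=\epsilon/K$. Choose the orthonormal frame $u_1,\dots,u_m$ uniformly at random. Regard $\hat z(k)$ as the only query of an extra stage $m$.

*An ideal oracle.* At a stage-$j$ query $x$, the ideal oracle returns $x+\nabla\phi_j(x)$ plus noise if

$$\|\nabla\phi_j(x)-\nabla\bar\phi_j(x)\|^2\le\kappa^{3/2}a_j^2 .$$

Otherwise it returns $x+\nabla\bar\phi_j(x)$ plus noise. Through stage $j$, its answers involve only $u_1,\dots,u_j$. By Lemma 7, it agrees with the true oracle at $j$-blind points. Let $\mathbb P_{\rm id}$ be the law of a run with this oracle.

*Each query is blind with high probability.* Fix a query in stage $j$, and let $x$ be its point. Compare $\mathbb P_{\rm id}$ with the law $\mathbb P'$ in which all its stage-$j$ predecessors are answered using $\bar\phi_j$.

Under $\mathbb P'$, the point $x$ is independent of $u_j,\dots,u_m$ given $u_1,\dots,u_{j-1}$. Each of $u_j,\dots,u_m$ is conditionally uniform on the unit sphere of the range of $Q_j$. That range has dimension at least $d/2$, because we may take $C\ge2$. A uniform unit vector in $\mathbb R^{d'}$ has inner product above $\delta$ with a given unit vector with probability at most $e^{-d'\delta^2/2}$ (Ball, 1997, Lemma 2.2). Hence

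$$\mathbb P'(x\text{ is not }j\text{-blind})\le2m\,e^{-\delta^2d/4}.$$

Apply Lemma 8(b) to the stage-$j$ predecessors in time order. The frame, the seed and the earlier stages are the initial data. Here $\Delta^2=\kappa^{3/2}a_j^2$ and $T\le K\rho^{2(m-j)}$, so $T\Delta^2\le\kappa^{3/2}\epsilon=\delta^2/224$. It follows that

$$\mathbb P_{\rm id}(x\text{ is not }j\text{-blind})\le p:=\sqrt{2m}\,e^{-\delta^2d/16}+o(1).\tag{10}$$

The term $o(1)$ tends to zero as $K\to\infty$, uniformly over queries and algorithms.

*The other queries carry little information.* The number of queries is unbounded, so we cannot expect all of them to be blind. Let $X$ be the sum, over the $nk$ queries, of the squared distance between the true and ideal mean answers. A blind query contributes zero. Any other query contributes at most $144\kappa a_1^2$, by Lemma 6(b). Since $144\kappa\epsilon\le1$, (10) gives

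$$\mathbb E_{\rm id}X\le144\kappa a_1^2\,nk\,p\le\Gamma\rho^{-2m}p .$$

Let $E$ be the event that $\hat z(k)$ is $m$-blind and $X\le1/(48d)$. By Markov's inequality,

$$\mathbb P_{\rm id}(E)\ge1-p-48d\,\Gamma\rho^{-2m}p .$$

This is at least $3/4$ when $d\ge C(m+\log\Gamma)$ with $C$ large enough, and $K$ is large. By Lemma 8(a), $E$ has probability at least $3/4-1/4=1/2$ under the true oracle. We can therefore fix a frame for which its probability is at least $1/2$.

*The error.* Let $w=Q_m\hat z(k)$. On $E$,

$$\|\hat z(k)-z^*\|^2\ge\|w-a_mu_m\|^2\ge\|w\|^2-2\delta a_m\|w\|+a_m^2\ge(1-\delta^2)a_m^2\ge\frac{\epsilon}{2K}.\qquad∎$$

### 3.3 A single function for infinitely many horizons

**Proof of Theorem 3.** Choose $\kappa'\in(1,\kappa)$ and $\rho$ with

$$r^{-1/2}<\rho<1-1/\sqrt{\kappa'} .$$

This is possible because $r>r_*$. We use Sections 3.1 and 3.2 with $\kappa'$ in place of $\kappa$.

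*Step 1: Proposition 9 applies at $k=T_J$ for all large $J$.* Let $\Gamma=n/N$ and $K=2rNk$, so that $nk\le\Gamma K$. Let $m\ge2$ be the least integer with $(r\rho^2)^{m-1}\ge\Gamma$. Then $m\le C\log(2n/N)$, so condition 3 supplies the required dimension.

Let stage $j$ end at slot $t_j=T_{J-m+1+j}$. Stage 1 contains all slots up to $t_1$, and each later stage is one epoch. For large $J$ we have $t_j\le2kr^{j+1-m}$. The number of predecessors within a stage is therefore at most

$$nt_1\le\Gamma Kr^{1-m}\le K\rho^{2(m-1)}\quad(j=1),\qquad Nt_j\le Kr^{j-m}\le K\rho^{2(m-j)}\quad(j\ge2).$$

*Step 2: inserting a chain at a minimizer.* Call a function *admissible* if:

- it is $1$-strongly convex;
- its gradient is Lipschitz with a constant strictly below $\kappa$;
- its gradient equals $x-z$ on some ball around its minimizer $z$.

Start from $f^{(0)}(x)=\|x\|^2/2$. Suppose $f^{(q)}$ is admissible, with minimizer $z^{(q)}$ and a ball of radius $R$. Consider

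$$f^{(q+1)}(x)=f^{(q)}(x)+\phi(x-z^{(q)}),$$

where $\phi$ is one of the envelopes in Proposition 9 for the horizon $k=T_J$. Its amplitude $a_1$ tends to zero as $J\to\infty$.

For large $J$, this function is admissible whatever the frame. Indeed, it is $1$-strongly convex, and on the ball of radius $R$ its gradient is $\kappa'$-Lipschitz. Outside the ball of radius $R/2$, Lemma 6(c) shows that the added gradient has local Lipschitz constant $O(a_1/R)$, which tends to zero. The third property follows from Lemma 6(a), because the minimizer of (7) has norm $O(a_1)$.

A run of the given algorithm on $f^{(q+1)}$ is equivalent to a run of another algorithm on (7). That algorithm shifts each query $x$ and the estimate by $-z^{(q)}$. It also adds the known vector $\nabla f^{(q)}(x)-(x-z^{(q)})$ to each answer. By Step 1, we can choose an arbitrarily large horizon $k_{q+1}$ and then $\phi$ so that, on $f^{(q+1)}$,

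$$\mathbb P\Big(\|\hat z(k_{q+1})-z^{(q+1)}\|^2\ge\frac{c_1}{Nk_{q+1}}\Big)\ge\frac12 .\tag{11}$$

Here $c_1$ depends only on $\kappa$ and $r$.

*Step 3: passing to the limit.* After choosing $k_q$ for $q\ge1$, choose $\tau_q>0$ with

$$3dnk_q\tau_q^2\le\frac1{16},\qquad\tau_q^2\le\frac{c_1}{4Nk_q}.$$

By Lemma 6(b), we may take $k_{q+1}>k_q$ so large that

$$\sup_x\|\nabla f^{(q+1)}(x)-\nabla f^{(q)}(x)\|\le2^{-q}\min_{1\le s\le q}\tau_s .$$

The gradients then converge uniformly to the gradient of a function $f$. This function is $1$-strongly convex with $\kappa$-Lipschitz gradient, and $\sup_x\|\nabla f-\nabla f^{(q)}\|\le\tau_q$. By strong convexity, its minimizer satisfies $\|z^*-z^{(q)}\|\le\tau_q$.

By Lemma 8(a), replacing $f^{(q)}$ with $f$ changes the probability of any event in the first $k_q$ slots by at most $1/4$. So (11) implies that, on $f$,

$$\mathbb P\Big(\|\hat z(k_q)-z^*\|^2\ge\frac{c_1}{4Nk_q}\Big)\ge\frac14\qquad\text{for every }q\ge1 .$$

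Hence $\limsup_k k\,\mathbb E\|\hat z(k)-z^*\|^2\ge c_1/(16N)$. ∎

### 3.4 On cycles and on the number of exchanges

Theorem 3 does not require outages. On a long cycle, even a small proportional delay on each link limits the number of useful processors.

**Corollary 10.** *Consider $n$ identical nodes on a bidirectional cycle. Suppose a message sent in slot $t$ becomes available in slot $\lfloor(1+\theta)t\rfloor+1$, where $0<\theta\le1$. If $d\ge C\log(2n)$, the best bound on $\limsup_k k\,\mathbb E\|z_i(k)-z^*\|^2$ that an algorithm can guarantee under Assumption 1 is of order*

$$\frac{\sigma_0^2}{\mu_0^2\min\{n,1/\theta\}} .$$

*The constants depend only on $\kappa$.*

**Proof.** For the lower bound, take $r=2r_*$ and $T_j=\lceil r^j\rceil$. Within one epoch, information travels at most $\log(2r)/\log(1+\theta)$ hops. So Theorem 3 applies with $N=\min\{n,C/\theta\}$.

For the upper bound, let $\ell=\min\{n,1+\lfloor(\log r_*)/(2\theta)\rfloor\}$. Divide the cycle into arcs of between $\ell/2$ and $\ell$ nodes. Each arc has lag ratio $\sqrt{r_*}$, since $(1+\theta)^{\ell-1}\le\sqrt{r_*}$. Run Algorithm 1 on each arc separately. ∎

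The finite-horizon bound also limits what any placement of a few communication rounds can achieve.

**Corollary 11.** *Let $0<\rho<\rho_*$, and suppose identical nodes communicate only at $J$ predetermined times. Let $d\ge C(J+\log(2n))$, and let $k$ be large enough. Then every algorithm, even one that knows $k$, has an instance satisfying Assumption 1 with $\|z^*\|\le1$ and*

$$\mathbb E\|\hat z(k)-z^*\|^2\ge c\,\rho^{2J}\frac{\sigma_0^2}{\mu_0^2k}.$$

*The constants depend only on $\kappa$ and $\rho$.*

**Proof.** The exchanges divide time into $J+1$ stages, and a query has at most $k$ predecessors in its stage. Apply Proposition 9 with $m=J+2$, $\Gamma=n$ and $K=k\rho^{-2(J+1)}$. The minimizer tends to zero as $k\to\infty$. ∎

For fixed $\kappa$, a worst-case speed-up proportional to $n$ in all dimensions therefore needs at least $(1-o(1))\log n/\log r_*$ exchanges.

## 4. Conclusions

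Up to a constant factor, network-independent performance survives delays and losses that grow linearly with time, as long as the lag ratio stays below $(1-1/\sqrt\kappa)^{-2}$. Above that value, and in dimension of order $\log n$, no algorithm can guarantee more than a bounded speed-up. This holds even for identical functions and bounded additive noise.

Two questions remain. The first is the behavior at $r=r_*$, where the margins in both proofs vanish. The second is whether a method that sends only a constant number of vectors per message, as gradient-push does, can reach the same threshold on every directed graph.

## Appendix A. Proof of Lemma 8

Let $\nu$ be the density of the noise vector. The function $\sqrt\nu$ is Lipschitz, and direct integration gives $\int\langle v,\nabla\sqrt\nu\rangle^2=\pi^2d\|v\|^2/4$ for every $v$. So the conditional densities $p_t,p_t'$ of $g_t$ under the two laws satisfy

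$$\mathcal H_t:=\int\big(\sqrt{p_t}-\sqrt{p'_t}\big)^2\le3d\,\|\xi_t-\xi'_t\|^2 .$$

**(a)** We may assume $3ds\le1$. Define a third law $\mathbb P''$ that uses the mean $\xi_t$ as long as $\sum_{t'\le t}\|\xi_{t'}-\xi'_{t'}\|^2\le s$, and uses $\xi'_t$ afterwards. Then $\mathbb P''(E)=\mathbb P(E)$.

Along every path, the conditional squared Hellinger distances between $\mathbb P''$ and $\mathbb P'$ sum to at most $3ds$. A step with squared distance $\mathcal H$ has affinity $1-\mathcal H/2$. Backward induction, using $(1-a)(1-b)\ge1-a-b$ for $a,b\ge0$, gives

$$\int\sqrt{d\mathbb P''\,d\mathbb P'}\ge1-3ds/2 .$$

So the squared Hellinger distance between the two laws is at most $3ds$. Their total variation distance is then at most $\sqrt{3ds}$.

**(b)** Let $G$ be the event that $p_t(g_t)\le4p'_t(g_t)$ for all $t$.

The logarithmic derivative of (9) is at most $2$ divided by the distance to the nearer endpoint, in absolute value. If every coordinate of $\varepsilon_t$ is at least $3d\Delta$ from the endpoints, it follows that $\log(p_t(g_t)/p'_t(g_t))\le1<\log4$. The density vanishes quadratically at the endpoints, so $\mathbb P(G^c)\le C_dT\Delta^3$.

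Where $p_t\le4p'_t$ and $p'_t>0$, we have

$$\frac{p_t^2}{p'_t}=\frac{(p_t-p'_t)^2}{p'_t}+2p_t-p'_t\le9\big(\sqrt{p_t}-\sqrt{p'_t}\big)^2+2p_t-p'_t .$$

The right side is nonnegative elsewhere, and its integral is at most $1+27d\Delta^2$. So the likelihood ratio $Z=\prod_tp_t(g_t)/p'_t(g_t)$ satisfies $\mathbb E'[Z^2\mathbf 1_G]\le e^{27dT\Delta^2}$. By the Cauchy–Schwarz inequality,

$$\mathbb P(E\cap G)\le e^{14dT\Delta^2}\sqrt{\mathbb P'(E)} .\qquad∎$$

## Appendix B. Proof of Proposition 2

Normalize $\mu=1$, and use the rounds of Section 2 with $r'=2r$. Put

$$\epsilon=\frac1{12\kappa\sqrt{r'}},\qquad P=(3/\epsilon)^d,\qquad s_j=\frac{\sigma}{\sqrt{b_j}} .$$

*The algorithm.* Round $j$ uses levels $l=0,1,\dots$, up to the first with $2^ls_j\ge2b_j$. At level $l$, take an $\epsilon2^ls_j$-net of the ball of radius $2^ls_j$ around $z^{j-1}$, with at most $P$ points. Each node makes

$$m_l=\Big\lfloor\frac{b_j}{2P(l+1)^2}\Big\rfloor$$

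queries at each of these points. This uses at most $b_j$ slots. There are $O(\log b_j)$ levels, so $\min_lm_l\to\infty$. In the finitely many rounds with some $m_l=0$, set $z^j=0$.

Each node floods its averages, stacked into one long vector. Let $G(x)$ be the sum over the nodes of their averages at $x$, and put $\pi_l=\epsilon\kappa2^ls_j$. Choose a net point $x^+$ minimizing $\|G(x)\|+\pi_l$, where $l$ is the level of $x$. Let $z^j$ be its projection onto the ball of radius $b_j$ around the origin.

*One round.* Write $e(x)=G(x)-\nabla F(x)$, and let $W$ be the maximum of $(\|e(x)\|-\pi_l)_+$ over all levels and net points.

For large $j$ we have $\|z^*\|\le b_j$ and $\|z^{j-1}-z^*\|\le2b_j$. Let $l$ be the first level whose ball contains $z^*$. Then $2^ls_j\le s_j+2\|z^{j-1}-z^*\|$, and that level has a point $x^\circ$ with $\|\nabla F(x^\circ)\|\le\pi_l$. By strong convexity and the choice of $x^+$,

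$$\|z^j-z^*\|\le\|\nabla F(x^+)\|\le\|G(x^\circ)\|+\pi_l+W\le3\pi_l+2W\le\frac{\|z^{j-1}-z^*\|}{2\sqrt{r'}}+s_j+2W .$$

*The noise.* Since the noise is bounded and independent, a point at level $l$ has $\mathbb E\|e(x)\|^4\le3\sigma^4/m_l^2+O(m_l^{-3})$. For large $j$ this is at most $4\sigma^4/m_l^2$. Using $(a-\pi)_+^2\le a^4/\pi^2$, we get

$$\mathbb EW^2\le P\sum_l\frac{4\sigma^4}{m_l^2\pi_l^2}\le CP^3s_j^2\sum_{l\ge0}\frac{(l+1)^4}{4^l}\le CP^3s_j^2 .$$

So $R_j=(b_j\mathbb E\|z^j-z^*\|^2)^{1/2}$ satisfies $R_j\le(\tfrac12+o(1))R_{j-1}+CP^{3/2}\sigma$. Hence $\limsup_jR_j^2\le CP^3\sigma^2$, and (3) gives $\mathcal L\le e^{Cd}$. ∎
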